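\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}_3}
\newcommand{\TG}{T_n^{(G)}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\cd}{\xrightarrow{d}}

\title{Note on the Null Law and the Wild Bootstrap of the\\
High Dimensional Spatial-Sign Test: A Short Proof}
\author{Claude}
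\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{zhao2026} showed that the one-sample spatial-sign statistic has a mixed
normal and weighted chi-square null limit, and that a wild bootstrap centered
at the spatial median estimates this limit. We give one short, self-contained
proof of both results. A single Lindeberg replacement, carried out
conditionally on the data, treats the statistic and the bootstrap together. A
deterministic inequality for the spatial median then removes the effect of
centering. No Bahadur representation, scatter estimation or analysis of sample
eigenvalues is needed. The argument sharpens the bound for the null law and
dispenses with the three regularity assumptions of the bootstrap theorem.
\end{abstract}

\section{Introduction}

Deciding whether a multivariate sample is centered at a given point is one of
the oldest questions in statistics. Once the dimension $p$ exceeds the sample
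size $n$, Hotelling's statistic cannot be computed, and the usual substitutes
are sums of inner products between observations \citep{bai1996,chen2010}. For
heavy-tailed data, \citet{wang2015} formed these inner products from spatial
signs.

Such statistics need not be asymptotically normal when a few eigenvalues
dominate. \citet{zhou2019} therefore used a chi-square approximation for the
sign test, and \citet{wang2022} found all possible limits of the Chen--Qin
statistic. \citet{zhao2026} obtained the corresponding limits for the sign test
and established the consistency of a wild bootstrap; see also the account in
\citet{feng2026}. These two results are the subject of this note.

The proof of \citet{zhao2026} uses one Lindeberg replacement for the statistic
and another for the bootstrap multipliers. It imports a convergence rate for the
spatial median, stated with a Bahadur representation, from \citet{zhao2024}, and
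uses it to control the sample sign scatter. It then diagonalizes the bootstrap
quadratic form and separates the leading random eigenvalues from the rest,
following a lemma of \citet{wang2022}. Later work has similar ingredients. The
two-sample theory of \citet{fengwang2026} rests on an expansion of the spatial
median under inverse moment conditions. \citet{cai2026} justify Gaussian
multipliers for mean-centered Gram matrices by comparing empirical and
population covariance operators.

We replace these steps by two observations. First, the randomly signed sample
can be compared directly with Gaussian vectors having the \emph{population}
covariance. Given the data, the second moments do not match, but the mismatches
are martingale differences and their sum is small. Averaging the same estimate
over the data gives the null law. Second, the bootstrap depends on the spatial
median only through the centered signs. The total squared change in these signs
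is bounded, deterministically, in terms of the length of the sum of the true
signs. Thus we never have to show that the median is close to the center.

The replacement method itself is due to \citet{lindeberg1922}. For nonlinear
functions see \citet{rotar1979} and \citet{chatterjee2006}, and for statistics
like ours see \citet{wang2022} and \citet{huang2023}. Our proof of the null law
is thus of the same type as the earlier ones, and the saving lies in getting the
bootstrap from the same expansion. Multipliers for degenerate $U$-statistics go
back to \citet{dehling1994}, and the principle that a randomization distribution
is close to its average goes back to \citet{hoeffding1952}. Only textbook facts
are used without proof below.

Section~\ref{sec:setup} states the replacement lemma and the null law.
Section~\ref{sec:boot} states the median inequality and the bootstrap theorem.
Section~\ref{sec:conclusion} concludes, and the proofs are collected in the
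Appendix.

\section{Spatial Sign based Test}\label{sec:setup}

Let $X_1,\ldots,X_n$, $n\ge2$, be i.i.d.\ in $\R^p$, where $p$ and the common law
may depend on $n$. We test $H_0:\mu=0$ for the center $\mu$.
\citet{zhao2026} work with the elliptical model
\begin{equation}\label{eq:model}
X_i=\mu+r_i\Gamma s_i,
\end{equation}
in which $s_i$ is uniform on the unit sphere of $\R^p$ and independent of
$r_i\ge0$. We need only the following.

\begin{assumption}\label{ass:sym}
$X_1-\mu$ and $\mu-X_1$ have the same law, and $\Pbb(X_1=\mu)=0$.
\end{assumption}

Write $U(x)=x/\|x\|$ for $x\ne0$ and $U(0)=0$. The signs $U_i=U(X_i-\mu)$ are
symmetric unit vectors. Put
\[
\Sigma_U=\E(U_1U_1^\top),\qquad \tau=\tr(\Sigma_U^2),\qquad
\sigma_n^2=\binom n2\tau,\qquad \kappa_4=\frac{\E(U_1^\top U_2)^4}{\tau^2}.
\]
Here $\tau>0$ because $\tr(\Sigma_U)=1$. Since $\tau=\E(U_1^\top U_2)^2$ and
$|U_1^\top U_2|\le1$, we have, as in \citet{zhao2026},
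\begin{equation}\label{eq:kappa}
1\le\kappa_4\le1/\tau .
\end{equation}
All the pair statistics in this note are values of
\[
H(v_1,\ldots,v_n)=\sigma_n^{-1}\sum_{i<j}v_i^\top v_j .
\]
The standardized test statistic is $T_n=H(U(X_1),\ldots,U(X_n))$.

\subsection{Limit null distribution}

Let $\F$ consist of the $C^3$ functions $f:\R\to\R$ with
$|f|,|f'|,|f''|,|f'''|\le1$. For probability laws $P,P'$ on $\R$, set
$\|P-P'\|_3=\sup_{f\in\F}|\int f\,dP-\int f\,dP'|$. This distance metrizes weak
convergence, and $\|\law(Y)-\law(Y')\|_3\le\E|Y-Y'|$.

Take i.i.d.\ $\xi_i\sim N(0,I_p)$ independent of the data, put
$G_i=\Sigma_U^{1/2}\xi_i$ and $\xi=n^{-1/2}\sum_i\xi_i\sim N(0,I_p)$, and define
\[
\TG=H(G_1,\ldots,G_n),\qquad Q_p=\frac{\xi^\top\Sigma_U\xi-1}{\sqrt{2\tau}} .
\]
Let $e_1,\ldots,e_n$ be i.i.d.\ multipliers, independent of everything above,
with
\begin{equation}\label{eq:mult}
\E e_1=0,\qquad \E e_1^2=1,\qquad \E e_1^4\le3 .
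\end{equation}
Both Rademacher and standard normal variables qualify. Set
\[
T_n^\circ=H(e_1U_1,\ldots,e_nU_n),
\]
and write $\E^*$ and $\law^*$ for expectation and law given the data.

\begin{lemma}[Conditional replacement]\label{lem:swap}
Under Assumption~\ref{ass:sym}, every $f\in\F$ satisfies
\[
\E\bigl|\E^*f(T_n^\circ)-\E f(\TG)\bigr|\le 11\sqrt{\kappa_4/n}.
\]
\end{lemma}

\begin{theorem}\label{thm:null}
Under Assumption~\ref{ass:sym} and $H_0$,
\[
\|\law(T_n)-\law(\TG)\|_3\le11\sqrt{\kappa_4/n},
\qquad
\E(\TG-Q_p)^2\le2/n .
\]
In particular, $\|\law(T_n)-\law(Q_p)\|_3\to0$ if $\kappa_4=o(n)$.
\end{theorem}

Since $\kappa_4\ge1$, this contains Theorems 2.1 and 2.2 and Corollary 2.3 of
\citet{zhao2026}, where the first bound is $C\kappa_4^{3/4}n^{-1/2}$ and the
condition is $\kappa_4=o(n^{2/3})$. Their Corollaries 2.4 and 2.5 are the next
statement, whose form is due to \citet{wang2022}.

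\begin{corollary}\label{cor:limit}
Let $\alpha_1\ge\cdots\ge\alpha_p$ be the eigenvalues of $\Sigma_U/\sqrt\tau$, and
let $\alpha_j=0$ for $j>p$. Suppose that, along a subsequence,
$\alpha_j\to\alpha_j^\star$ for every $j$. Then, along it,
\[
Q_p\cd T_\infty:=\Bigl(1-\sum_{j\ge1}(\alpha_j^\star)^2\Bigr)^{1/2}Z_0
+\frac1{\sqrt2}\sum_{j\ge1}\alpha_j^\star(Z_j^2-1),
\]
with independent standard normal $Z_0,Z_1,\ldots$ Hence $T_n\cd T_\infty$ as well
if $\|\law(T_n)-\law(Q_p)\|_3\to0$. The limit is $N(0,1)$ when $\alpha_1\to0$, or
equivalently when $\tr(\Sigma_U^4)/\tau^2\to0$.
\end{corollary}

We add that in the elliptical model the condition on $\kappa_4$ always holds.
This fact is not used in any other proof.

\begin{proposition}\label{prop:kappa}
In model \eqref{eq:model} with $\Pbb(X_1=\mu)=0$, the ratio $\kappa_4$ is bounded
by an absolute constant.
\end{proposition}

\begin{proof}
Scale $\Sigma=\Gamma\Gamma^\top$ to have trace one and put $q=\tr(\Sigma^2)$. We may
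take $U_i=U(Y_i)$ with independent $Y_i\sim N(0,\Sigma)$. For $L=Y_1^\top Y_2$, the
Gaussian moment formulas give
\[
\E L^2=q,\quad \E L^4=3q^2+6\tr(\Sigma^4)\le9q^2,\quad
\E(\|Y_1\|^2-1)^4=12q^2+48\tr(\Sigma^4)\le60q^2 .
\]
As $L=\|Y_1\|\|Y_2\|\,U_1^\top U_2$, the Cauchy--Schwarz and H\"older inequalities
yield $\tau\ge(\E|L|)^2\ge(\E L^2)^3/\E L^4\ge q/9$. Also $|U_1^\top U_2|\le2|L|$
unless some $\|Y_i\|^2<1/2$. By Markov's inequality,
\[
\E(U_1^\top U_2)^4\le16\,\E L^4+2\,\Pbb(\|Y_1\|^2<1/2)\le(144+1920)q^2
\le 2064\cdot81\,\tau^2. \qedhere
\]
\end{proof}

\section{Wild Bootstrap}\label{sec:boot}

Let $\hat\mu$ be any measurable minimizer of $m\mapsto\sum_i\|X_i-m\|$, and let
$\hat U_i=U(X_i-\hat\mu)$. The bootstrap statistic is
\[
T_n^*=H(e_1\hat U_1,\ldots,e_n\hat U_n).
\]
Rademacher and normal multipliers give the statistics $T_R^*$ and $T_N^*$ of
\citet{zhao2026}. Lemma~\ref{lem:swap} already deals with the version built from
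the true signs, so it remains to compare $\hat U_i$ with $U_i$.

\begin{lemma}[Stability of the signs]\label{lem:median}
Let $x_1,\ldots,x_n\in\R^p$ be distinct and nonzero, and let $m$ minimize
$\sum_i\|x_i-m\|$. Then
\[
\sum_{i=1}^n\|U(x_i-m)-U(x_i)\|^2\le2\Bigl\|\sum_{i=1}^nU(x_i)\Bigr\|+1 .
\]
\end{lemma}

The right side does not involve the lengths $\|x_i\|$. This is why the next
theorem needs no moments of the radius.

\begin{theorem}\label{thm:boot}
Suppose that Assumption~\ref{ass:sym} and \eqref{eq:mult} hold and that $X_1$ has
no atoms. If $n\tau\to\infty$, then, whatever the value of $\mu$,
\[
\E\,\|\law^*(T_n^*)-\law(Q_p)\|_3\to0 .
\]
Consequently, $\|\law^*(T_n^*)-\law(T_\infty)\|_3\to0$ in probability along every
subsequence as in Corollary~\ref{cor:limit}. Under $H_0$, also
$\|\law^*(T_n^*)-\law(T_n)\|_3\to0$ in probability along the whole sequence.
\end{theorem}

\begin{remark}
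Theorem~\ref{thm:boot} contains Theorem 3.5 of \citet{zhao2026}. That theorem
assumes model \eqref{eq:model}, $p\to\infty$, $n\tau\to\infty$ and their
Assumptions 3.1--3.3, which bound inverse moments of $\|X_1-\mu\|$, a spectral
norm and $\kappa_4$. The existence of the inverse moments forces
$\Pbb(X_1=\mu)=0$, so $r_1>0$ almost surely and $\Gamma$ has a nonzero row
$\gamma^\top$. For $p\ge2$ the variable $\gamma^\top s_1$ has no atoms, and
conditioning on $r_1$ shows that $X_1$ has none. Nothing else in the three
assumptions is needed.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The null law of the spatial-sign statistic and the validity of its wild bootstrap
follow from one Taylor expansion and one inequality for the spatial median. Both
hold for every atomless, centrally symmetric population with $n\tau\to\infty$.
The test itself is unchanged, so we refer to \citet{zhao2026} for simulations. It
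would be interesting to know whether Lemma~\ref{lem:median} has an analogue when
a diagonal scale is estimated along with the center, as in the two-sample test of
\citet{fengwang2026}.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:swap}}

Put $V_i=e_iU_i$ and, for $1\le k\le n$,
\[
W_k=H(V_1,\ldots,V_{k-1},0,G_{k+1},\ldots,G_n),\qquad
R_k=\sigma_n^{-1}\Bigl(\sum_{j<k}V_j+\sum_{j>k}G_j\Bigr).
\]
With $A_k=V_k^\top R_k$ and $B_k=G_k^\top R_k$, we have the telescoping sum
\begin{equation}\label{eq:tele}
f(T_n^\circ)-f(\TG)=\sum_{k=1}^n\{f(W_k+A_k)-f(W_k+B_k)\}.
\end{equation}

Each $Y\in\{V_i,G_i\}$ has mean zero and covariance $\Sigma_U$, and satisfies
$\E(a^\top Y)^4\le3\E(a^\top U_i)^4$ for fixed $a$. For $V_i$ the inequality
follows from \eqref{eq:mult}, and for $G_i$ from
$\E(a^\top G_i)^4=3\{\E(a^\top U_i)^2\}^2$. Applying it twice, we see that the
inner product of two such vectors with different indices has fourth moment at
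most $9\kappa_4\tau^2$. Its second moment is $\tau$. Now $\sigma_nA_k$ is a sum of
$n-1$ such products $\eta_j$, which are independent and centered given $V_k$.
Since $(n-1)\tau/\sigma_n^2=2/n$,
\begin{equation}\label{eq:moments}
\E A_k^2=\frac2n,\qquad
\E A_k^4\le\frac3{\sigma_n^4}\sum_{j,l}\E(\eta_j^2\eta_l^2)\le\frac{108\kappa_4}{n^2},
\qquad
\E|A_k|^3\le\frac{\sqrt{216\kappa_4}}{n^{3/2}},
\end{equation}
where the last two inequalities use Cauchy--Schwarz. The same bounds hold for
$B_k$.

Expand each summand of \eqref{eq:tele} to second order at $W_k$ and apply $\E^*$.
The linear terms vanish, because $e_k$ and $G_k$ are centered and independent of
$(W_k,R_k,X_1,\ldots,X_n)$. Thus
\[
\E^*f(T_n^\circ)-\E f(\TG)
=\frac12\sum_{k=1}^n\bigl\{U_k^\top C_kU_k-\tr(C_k\Sigma_U)\bigr\}+\rho,
\qquad C_k=\E^*\{f''(W_k)R_kR_k^\top\},
\]
where $\E|\rho|\le\frac16\sum_k(\E|A_k|^3+\E|B_k|^3)\le\sqrt{24\kappa_4/n}$.

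The matrix $C_k$ is a function of $U_1,\ldots,U_{k-1}$ alone. Therefore
$\tr(C_k\Sigma_U)$ is the conditional mean of $U_k^\top C_kU_k$ given these
vectors, and the terms in braces are martingale differences. Since
$|U_k^\top C_kU_k|\le\E^*A_k^2$, the $k$th of them has second moment at most
$\E A_k^4$. By orthogonality and \eqref{eq:moments}, half their sum has $L^2$ norm
at most $\sqrt{27\kappa_4/n}$. Finally, $\sqrt{24}+\sqrt{27}<11$. \qed

\subsection{Proof of Theorem~\ref{thm:null} and Corollary~\ref{cor:limit}}

Take Rademacher multipliers. By symmetry, $T_n^\circ$ has the null law of $T_n$,
so the first bound follows from Lemma~\ref{lem:swap} by moving the outer
expectation inside the absolute value. Next, expanding
$\xi^\top\Sigma_U\xi=n^{-1}\|\sum_iG_i\|^2$ gives
\[
Q_p=\sqrt{1-1/n}\;\TG+\frac1{n\sqrt{2\tau}}\sum_{i=1}^n(\|G_i\|^2-1).
\]
The last term is centered, has variance $1/n$, and is uncorrelated with $\TG$,
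which has variance one. Hence $\E(\TG-Q_p)^2=(1-\sqrt{1-1/n})^2+1/n\le2/n$. This
proves the theorem.

For the corollary, write
\[
\E e^{\mathrm is(Z_1^2-1)/\sqrt2}=e^{-s^2/2+\psi(s)},\qquad
\psi(s)=\frac{s^2}2-\frac{\mathrm is}{\sqrt2}-\frac12\log(1-\mathrm i\sqrt2\,s).
\]
The function $\psi$ is continuous and is $O(|s|^3)$ on bounded intervals. Since
$Q_p$ has the law of $\sum_j\alpha_j(Z_j^2-1)/\sqrt2$ and $\sum_j\alpha_j^2=1$,
\[
\E e^{\mathrm itQ_p}=\exp\Bigl\{-\frac{t^2}2+\sum_{j\ge1}\psi(t\alpha_j)\Bigr\}.
\]
Fatou's lemma gives $\sum_j(\alpha_j^\star)^2\le1$, so $T_\infty$ is well defined,
and its characteristic function is the same expression with $\alpha_j^\star$ in
place of $\alpha_j$. The ordering gives $\alpha_j^3\le j^{-3/2}$, so the series
converge by dominated convergence, and $Q_p\cd T_\infty$. The final equivalence
follows from $\alpha_1^4\le\sum_j\alpha_j^4\le\alpha_1^2$. \qed

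\subsection{Proof of Lemma~\ref{lem:median}}

We may assume $m\ne0$. Let $u_i=U(x_i)$, and let $w_i=U(x_i-m)$, except that
$w_i=u_i$ if $x_i=m$. These are unit vectors with $m=\|x_i\|u_i-\|x_i-m\|w_i$.
Hence, by the triangle inequality,
\[
m^\top(u_i-w_i)=(\|x_i\|+\|x_i-m\|)(1-u_i^\top w_i)\ge\tfrac12\|m\|\,\|u_i-w_i\|^2 .
\]
(The identity here is classical, and implies the Euclidean inequality of
\citet{dunkl1964}.) The function $t\mapsto\sum_i\|x_i-tm\|$ is minimal at $t=1$,
so its left derivative there, which is $-m^\top\sum_iw_i$, is at most zero.
Summing the last display gives
\[
\tfrac12\|m\|\sum_i\|u_i-w_i\|^2\le m^\top\sum_iu_i\le\|m\|\,\Bigl\|\sum_iu_i\Bigr\| .
\]
At most one index has $x_i=m$, and replacing its $w_i$ by $U(0)=0$ adds $1$ to
$\sum_i\|u_i-w_i\|^2$. \qed

\subsection{Proof of Theorem~\ref{thm:boot}}

Let $\bU$ and $\bD$ be the $n\times p$ matrices with rows $U_i^\top$ and
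$(\hat U_i-U_i)^\top$. Put $b^2=2\sigma_n^2=n(n-1)\tau$, and take $n$ so large that
$n\le b^2$. The points $X_i-\mu$ are almost surely distinct and nonzero, and
$\E\|\sum_iU_i\|^2=n$. Lemma~\ref{lem:median} and a direct computation give
\[
\E\|\bD\|_F^2\le2\sqrt n+1\le3\sqrt n,\qquad
\E\|\bU\bU^\top\|_F^2=n+b^2\le2b^2 .
\]
The products $e_ie_j$, $i<j$, are orthonormal, and
$\|\bU\|_{\mathrm{op}}^2\le\|\bU\bU^\top\|_F$. Therefore
\[
b\,\{\E^*(T_n^*-T_n^\circ)^2\}^{1/2}
\le\|\bU\bD^\top+\bD\bU^\top+\bD\bD^\top\|_F
\le2\|\bU\bU^\top\|_F^{1/2}\|\bD\|_F+\|\bD\|_F^2 .
\]
Taking expectations and using Cauchy--Schwarz,
\begin{equation}\label{eq:center}
\E\,\|\law^*(T_n^*)-\law^*(T_n^\circ)\|_3
\le\frac{2(\sqrt2\,b\cdot3\sqrt n)^{1/2}+3\sqrt n}{b}
\le\frac{8}{\{(n-1)\tau\}^{1/4}}\to0 .
\end{equation}

It remains to make Lemma~\ref{lem:swap} uniform in $f$. Fix $\epsilon>0$. The
Arzel\`a--Ascoli theorem on $\{x:x^2\le2/\epsilon\}$ provides $f_1,\ldots,f_N\in\F$,
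not depending on $n$, such that each $f\in\F$ is within $\epsilon$ of some $f_l$ on
that interval. Then $|f(x)-f_l(x)|\le\epsilon(1+x^2)$ for all real $x$. As
$\E(T_n^\circ)^2=\E(\TG)^2=1$, Lemma~\ref{lem:swap} and \eqref{eq:kappa} give
\[
\E\,\|\law^*(T_n^\circ)-\law(\TG)\|_3\le4\epsilon+\frac{11N}{\sqrt{n\tau}} .
\]
Let $n\to\infty$ and then $\epsilon\to0$. Together with \eqref{eq:center} and the
bound $\E(\TG-Q_p)^2\le2/n$, which does not involve $H_0$, this proves the first
assertion. The other two follow from Corollary~\ref{cor:limit} and
Theorem~\ref{thm:null}, because $\kappa_4/n\le1/(n\tau)\to0$. \qed

\end{document}
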